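# On the Optimal Reuse of Dependent Samples for k-wise Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be saved by averaging $k$-wise statistical queries over all $k$-tuples of one shared sample. We consider queries on a finite domain whose one-variable slices all belong to a single class $\mathcal K$. For every intersection-closed $\mathcal K$ and every sample size $n\ge 2k$, we show that this method has minimax error on the family of all such queries, up to an absolute constant. If $\mathcal K$ has $O(s^d)$ traces on $s$ points, with $d$ a fixed positive integer, then the worst-case cost of answering $M$ such queries, with small tolerance $\tau$ and constant confidence, is
$$\Theta\Big(\frac{k}{\tau^2}\min\big\{\log M,\;k^{d/(d+1)}\big\}\Big)$$
samples. For large $M$ the exponent of the arity is therefore exactly $2-\frac1{d+1}$, where earlier upper bounds gave $2$. These lower bounds use non-symmetric queries. For symmetric queries whose slices are arcs of a cycle, we show that the exponent is exactly $3/2$.

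**Keywords:** Statistical queries · Sample reuse · U-statistics · Minimax lower bounds

## 1 Introduction

We study the limits of sample reuse for $k$-wise statistical queries. Such a query asks for the expectation of a function $\phi:X^k\to\{0,1\}$ on $k$ independent examples. The case $k=1$ is the model of Kearns [12], and Feldman and Ghazi [7] showed that the model gains power as $k$ grows.

Reyzin and Tu [17] compare two ways of feeding a sample to these queries. One cuts the sample into disjoint $k$-tuples, called pseudo-samples. The other averages over all $k$-subsets. They prove that the second never has larger variance and suggest that it may save samples. We ask how large the saving can be when many queries share the sample, and whether another algorithm could save more.

The answer depends on the *slices* of the queries, which are the sets obtained by fixing all arguments but one. Cai and Daskalakis [5] showed that when the slices are intervals, $\tilde O(k^2/\tau^2)$ samples serve any number of queries. Livni and Mansour [14] proved a bound of $O(k^2\rho/\tau^2)$ for symmetric queries whose slices have VC dimension $\rho$, and asked for the right dependence on $k$. Related uniform convergence theorems appear in [6,11], and Minsker and Yao [16] treat growing $k$ under entropy assumptions on the class of kernels.

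We settle the dependence on $k$ when all slices come from one class $\mathcal K$. This hypothesis covers interval slices, and also polynomial inequalities in points of fixed dimension that have bounded degree in each argument. It is stronger than the hypothesis of [14], where the class may change with the fixed arguments. To our knowledge, the best bound independent of $M$ under our hypothesis was quadratic in $k$, and no superlinear lower bound was known. We have three results.

1. For every intersection-closed class, the minimax error over all queries with slices in the class is determined, up to a constant, by a quantity involving only unary functions. Averaging over all tuples attains it (Theorem 1).
2. For classes with $O(s^d)$ traces on $s$ points, the worst-case exponent of $k$ is $2-\frac1{d+1}$. For intervals it is $3/2$ (Theorem 2).
3. The exponent $3/2$ is also tight for symmetric queries whose slices are arcs (Theorem 3).

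The upper bounds use a variance inequality of Hoeffding [9] inside a hybrid argument. The main step in the lower bounds turns any low-variance mixture of sets from an intersection-closed class into a Boolean query that amplifies its bias $k$-fold, while keeping every slice in the class.

Section 2 collects definitions and tools, and Section 3 gives the baseline. The last three sections prove the three theorems.

## 2 Preliminaries

The domain $X$ is finite but arbitrarily large. We write $Pf$ for the mean of $f$ under a distribution $P$, and $P_n$ for the empirical distribution of $n$ i.i.d. draws from $P$.

**Definition 1 (following Feldman and Ghazi [7]).** *A $k$-wise query is any function $\phi:X^k\to\{0,1\}$. An algorithm for a list $\Phi$ of queries receives $n$ i.i.d. draws from an unknown $P$ and returns answers $v_\phi$. Its error is $\max_{\phi\in\Phi}|v_\phi-P^k\phi|$. We say that $n$ samples suffice at tolerance $\tau$ if some algorithm has error at most $\tau$ with probability at least $2/3$, for every $P$.*

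Every class $\mathcal K$ of subsets of $X$ is assumed to contain $\emptyset$ and $X$. It is *intersection-closed* if $K\cap K'\in\mathcal K$ for all $K,K'\in\mathcal K$. Intervals, boxes, conjunctions and affine subspaces are examples. The *traces* of $\mathcal K$ on a set $S$ are the sets $K\cap S$.

**Definition 2.** *A slice of $\phi$ is a set $\{x:\phi(y_1,\dots,y_{j-1},x,y_{j+1},\dots,y_k)=1\}$. The family of all $k$-wise queries whose slices belong to $\mathcal K$ is denoted $\Phi_k(\mathcal K)$.*

Let $\operatorname{conv}\mathcal K$ be the convex hull of the indicators of the sets in $\mathcal K$. Since $\emptyset\in\mathcal K$, it is closed under multiplication by scalars in $[0,1]$. Our bounds are stated through its local modulus of continuity, a type of quantity studied in [4].

**Definition 3.** *Let $\mathcal F(P)=\{f\in\operatorname{conv}\mathcal K:\operatorname{Var}_Pf\le1/k\}$, and let*
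$$\omega(n)=\sup_P\ \mathbb E\max_{f\in\mathcal F(P)}|P_nf-Pf|.$$

We use three published results. Write $N(\varepsilon,\mathcal G)$ for the supremum, over distributions $Q$, of the number of $L_2(Q)$ balls of radius $\varepsilon$ needed to cover $\mathcal G$. The first result combines Haussler's packing lemma ([8], see [15, Section 5.3]) with the entropy bound for convex hulls ([2], see [19, Theorem 2.6.9]).

**Lemma 1 (Haussler [8], Ball and Pajor [2]).** *If $\mathcal K$ has at most $Cs^d$ traces on every set of $s\ge1$ points, then $\log N(\varepsilon,\operatorname{conv}\mathcal K)=O_{C,d}(\varepsilon^{-2d/(d+1)})$ for $0<\varepsilon\le1$.*

**Lemma 2 (van der Vaart and Wellner [20, Theorem 2.1]).** *Let $\mathcal G$ be a class of functions into $[-1,1]$ with $\log N(\varepsilon,\mathcal G)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$, where $0<p<2$. If $Pg^2\le r^2\le1$ for all $g\in\mathcal G$, then*
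$$\mathbb E\sup_{g\in\mathcal G}|P_ng-Pg|=O_{A,p}\Big(\frac{r^{1-p/2}}{\sqrt n}+\frac{r^{-p}}{n}\Big).$$

**Lemma 3 (Khintchine–Kahane inequality, by Latała and Oleszkiewicz [13]).** *For any seminorm on $\mathbb R^m$ and a uniform $\sigma\in\{\pm1\}^m$, we have $\mathbb E\|\sigma\|^2\le2(\mathbb E\|\sigma\|)^2$.*

## 3 Baseline Bounds for a Shared Sample

The method we analyze is Algorithm 2 of [17] with two changes. All queries share one sample, and tuples are ordered, since a query need not be symmetric.

> **Algorithm 1.** Averaging over all tuples of a shared sample
>
> **Inputs.** Sample points $x_1,\dots,x_n$ and a list $\Phi$ of $k$-wise queries.
> **Outputs.** An answer $v_\phi$ for each $\phi\in\Phi$.
>
> 1. For each $\phi\in\Phi$, let $v_\phi$ be the average of $\phi(x_{i_1},\dots,x_{i_k})$ over all ordered tuples of distinct indices.

The following bound makes no assumption on the slices.

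**Proposition 1 (Hoeffding [10]).** *For any $M\ge2$ queries, Algorithm 1 achieves tolerance $\tau\le 1$ with $O(k\log M/\tau^2)$ samples.*

*Proof.* By Hoeffding's lemma, averages over $\lfloor n/k\rfloor$ shared pseudo-samples have expected error at most $\sqrt{\ln(2M)/(2\lfloor n/k\rfloor)}$. The output of Algorithm 1 is the mean of these averages over all permutations of the sample, so by convexity it obeys the same bound. Now apply Markov's inequality. □

Pseudo-sample averages pay the factor $\log M$ even when the slices are very simple.

**Proposition 2.** *Let $4\le M\le2^{2^k}$ and $\tau<1/2$. There is a list of at most $M$ queries with interval slices on which averaging over shared pseudo-samples needs at least $\frac k4\log_2M$ samples.*

*Proof.* Let $P$ be uniform on $X=\{0,1\}$, where every set is an interval. Put $r=\lfloor\log_2\log_2M\rfloor$ and take all queries that depend only on the first $r$ arguments. If $n<\frac k4\log_2M$, there are fewer than $2^{r-1}$ pseudo-samples. The indicator of their prefixes of length $r$ then has average $1$ and expectation below $1/2$. □

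## 4 Dependent Samples Are Optimal for Intersection-Closed Classes

In this section we characterize the best error that any algorithm can achieve on $\Phi_k(\mathcal K)$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge1$ and $n\ge2k$.*

1. *For every class $\mathcal K$ and every $P$, the expected error of Algorithm 1 on $\Phi_k(\mathcal K)$ is at most $\min\{1,4k\,\omega(n)\}$.*
2. *If $\mathcal K$ is intersection-closed, then every algorithm has expected error at least $c\min\{1,k\,\omega(n)\}$ on $\Phi_k(\mathcal K)$ for some $P$.*

Without the variance constraint in Definition 3, the first part would be the quadratic bound of [5,14]. The theorem says that this constraint accounts for all of the possible improvement. The upper bound is uniform over $\Phi_k(\mathcal K)$, so it also covers any number of queries chosen adaptively from this family.

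We first develop three tools and then assemble the proof.

### 4.1 Averaged Slices Have Small Variance

We replace fresh draws by sample points one coordinate at a time, in random order. The coordinates that are still fresh share a variance budget of $1/4$.

**Lemma 4.** *For $n\ge2k$, the expected error of Algorithm 1 on $\Phi_k(\mathcal K)$ is at most $4k\,\omega(n)$.*

*Proof.* Fix the sample and a query $\phi$. For $0\le t\le k$, choose a uniform $t$-subset $A\subseteq[k]$ and a uniform injection $I:A\to[n]$. Set $y_j=x_{I(j)}$ for $j\in A$, and draw the other coordinates independently from $P$. Let $Y_t$ be the expectation of $\phi(y)$. Then $Y_0=P^k\phi$ and $Y_k=v_\phi$.

Fix $t<k$, $A$ and $I$. For $j\notin A$, let $f_j(x)$ be the expectation of $\phi(y)$ when $y_j$ is set to $x$. This is an average of slices, so $f_j\in\operatorname{conv}\mathcal K$. The variables $f_j(y_j)-Pf_j$ are the projections of $\phi(y)$ onto mutually orthogonal spaces of mean-zero functions. Bessel's inequality gives
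$$\sum_{j\notin A}\operatorname{Var}_Pf_j\le\tfrac14 .$$
By convexity, the average $\bar f$ of these $k-t$ functions has variance at most $1/(k-t)$. Hence $\sqrt{(k-t)/k}\;\bar f\in\mathcal F(P)$.

Let $P_I$ be the empirical distribution of the $n-t$ sample points not used by $I$. Step $t+1$ is obtained from step $t$ by assigning a uniform unused index to a uniform coordinate outside $A$. Therefore
$$|Y_{t+1}-Y_t|=\big|\mathbb E_{A,I}(P_I-P)\bar f\,\big|\le\sqrt{\frac k{k-t}}\;\mathbb E_{A,I}\max_{f\in\mathcal F(P)}|(P_I-P)f| .$$
The right side does not depend on $\phi$, and its expectation over the sample is at most $\sqrt{k/(k-t)}\;\omega(n-t)$.

By Jensen's inequality, adding an independent centered term to a sum cannot decrease its expected seminorm. Thus $n\,\omega(n)$ is nondecreasing in $n$, and $\omega(n-t)\le2\omega(n)$. Summing over $t$ and using $\sum_{r=1}^k\sqrt{k/r}\le2k$ proves the lemma. □

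### 4.2 Random Forbidden Boxes

We now show that a unary distinguisher of variance $1/k$ can be amplified by a factor of order $k$. The query we build rejects a random union of product sets. It is in the spirit of Talagrand's random DNF [18].

The following property of intersection-closed classes is used twice:

$(\ast)$ *If $f\in\operatorname{conv}\mathcal K$ and $\ell\ge1$ is an integer, then $f^\ell/\ell\in\operatorname{conv}\mathcal K$, and its variance under any distribution is at most that of $f$.*

Indeed, a product of mixtures of sets is a mixture of their intersections, and $z\mapsto z^\ell/\ell$ is $1$-Lipschitz on $[0,1]$.

**Lemma 5.** *Let $\mathcal K$ be intersection-closed, let $P,Q$ be distributions, and let*
$$\Delta=k\max_{f\in\mathcal F(P)\cap\mathcal F(Q)}|Qf-Pf| .$$
*Then some $\phi\in\Phi_k(\mathcal K)$ satisfies $|Q^k\phi-P^k\phi|\ge2^{-7}\min\{1,\Delta\}$.*

*Proof.* Let $f$ attain the maximum. After swapping $P$ and $Q$ if needed, $(Q-P)f=\Delta/k$. By $(\ast)$ and the maximality of $f$,
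$$|(Q-P)f^\ell|\le\ell\Delta/k\qquad\text{for all }\ell\ge1. \tag{1}$$
Put $\alpha=1/(16\max\{1,\Delta\})$ and $\theta=(1-\alpha Pf)^{-(k-1)}$. Choose a distribution $\nu$ on $\mathcal K$ with $\alpha f=\mathbb E_{K\sim\nu}\mathbf 1_K$.

*The query.* Select each tuple $(K_1,\dots,K_k)\in\mathcal K^k$ independently with probability $1-\exp(-\theta\prod_j\nu(K_j))$. A selected tuple forbids the box $\prod_j(X\setminus K_j)$. Let $\phi(y)=1$ if $y$ lies in no forbidden box.

Fix all arguments except the $j$th. The resulting slice is the intersection of the sets $K_j$ over those selected tuples that have $y_i\notin K_i$ for all $i\ne j$. An empty intersection is $X$. Hence $\phi\in\Phi_k(\mathcal K)$ for every outcome of the selection. Its expected value at $y$ is
$$\Psi(y)=\exp\Big(-\theta\prod_{j=1}^k\big(1-\alpha f(y_j)\big)\Big).$$
It therefore suffices to prove the bound for $\Psi$.

*Its bias.* For $s\in[0,1]$ let $R_s=(1-s)P+sQ$ and $G(s)=R_s^k\Psi$. Let $g=(1-\alpha f)/(1-\alpha Pf)$, and let $\Lambda=\prod_{j=2}^kg(y_j)$ with the $y_j$ independent draws from $R_s$. Since $\Psi$ is symmetric,
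$$G'(s)=k\,\mathbb E\big[(Q-P)e^{-\Lambda(1-\alpha f)}\big]=k\sum_{\ell\ge1}\alpha^\ell\,\mathbb E\Big[e^{-\Lambda}\frac{\Lambda^\ell}{\ell!}\Big]\,(Q-P)f^\ell .$$
The Poisson weights $e^{-\Lambda}\Lambda^\ell/\ell!$ sum to at most $1$, and $\ell\alpha^\ell\le2\alpha^2$ for $\ell\ge2$. So (1) gives
$$G'(s)\ge\alpha\Delta\big(\mathbb E[\Lambda e^{-\Lambda}]-2\alpha\big). \tag{2}$$

We have $Pg=1$ and $1\ge Qg\ge1-2\alpha\Delta/k\ge1-\frac1{8k}$. Under both $P$ and $Q$, the variance of $g$ is at most $4\alpha^2/k\le\frac1{64k}$. It follows that $R_sg\ge1-\frac1{8k}$ and $R_sg^2\le1+\frac1{64k}$. Hence $\mathbb E\Lambda\ge7/8$ and $\mathbb E\Lambda^2\le e^{1/64}$. Jensen's inequality, applied to the law of $\Lambda$ reweighted by $\Lambda$, yields
$$\mathbb E[\Lambda e^{-\Lambda}]\ge\mathbb E\Lambda\cdot\exp\big(-\mathbb E\Lambda^2/\mathbb E\Lambda\big)\ge\tfrac14 .$$
By (2), $G'(s)\ge\alpha\Delta/8=2^{-7}\min\{1,\Delta\}$. Integrating over $s$ finishes the proof. □

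### 4.3 Indistinguishable Distributions

The last tool is a version of Assouad's lemma [1] for seminorms. Fix pairs $(a_1,b_1),\dots,(a_m,b_m)$ of points of $X$, with repetitions allowed. For $0<\delta\le1/4$ and $\sigma\in\{\pm1\}^m$, let $P_\sigma$ pick a uniform index $i$ and then output $a_i$ with probability $(1+\delta\sigma_i)/2$, and $b_i$ otherwise.

**Lemma 6.** *Let $\Phi$ be a family of queries, $\|\cdot\|$ a seminorm on $\mathbb R^m$, and $\gamma>0$. Suppose that for all $\delta,\sigma,\sigma'$,*
$$\max_{\phi\in\Phi}|P_\sigma^k\phi-P_{\sigma'}^k\phi|\ge\gamma\min\{1,\delta\|u\|\},\qquad\text{where }u=(\sigma-\sigma')/2. \tag{3}$$
*Let $\mu=\mathbb E\|\sigma\|$ for a uniform $\sigma$.*

1. *For every $n$ there is a list of at most $4^m$ queries from $\Phi$ on which every algorithm with $n$ samples has, for some distribution and with probability at least $2^{-8}$, error at least*
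$$\frac\gamma{16}\min\Big\{1,\ \frac\mu4\sqrt{\frac m{n+m}}\Big\}.$$
2. *If $\tau<\gamma/16$ and $101n+m<m\mu^2\gamma^2/(64\tau)^2$, then $n$ samples do not suffice at tolerance $\tau$ for some list of at most $4^m$ queries from $\Phi$.*

*Proof.* We may assume $\mu>0$. Set $\delta=\frac14\sqrt{m/(n+m)}$, and put in the list one maximizer of (3) for each pair $\sigma,\sigma'$. Draw $\sigma$ uniformly. We give the algorithm the index and the side ($a$ or $b$) of each draw from $P_\sigma$, which can only help it.

Let $\sigma'$ be an independent draw from the posterior of $\sigma$ given these data. The posterior is a product distribution. Given the data, the coordinates of $u$ are thus independent and symmetric. So $u$ has the law of $(\xi_i|u_i|)_{i\le m}$, where $\xi$ is an independent vector of uniform signs.

By symmetry, $p=\mathbb P[u_i\ne0]$ does not depend on $i$. Flipping $\sigma_i$ changes the law of the data by a KL divergence of
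$$\frac nm\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}m\le\frac3{16}.$$
By Pinsker's inequality, the total variation distance is below $1/2$. Any guess of $\sigma_i$ from the data, including $\sigma_i'$, is then wrong with probability at least $1/4$. Hence $p\ge1/4$.

Jensen's inequality over $(|u_i|)_i$ gives $\mathbb E\|u\|\ge p\mu\ge\mu/4$. Jensen's inequality over the signs $\xi_i$ with $u_i=0$, followed by Lemma 3, gives $\mathbb E\|u\|^2\le\mathbb E\|\xi\|^2\le2\mu^2$. By the Paley–Zygmund inequality, $\|u\|\ge\mu/8$ with probability at least $2^{-7}$.

On this event, (3) shows that the answers have error at least $\frac\gamma{16}\min\{1,\delta\mu\}$ for one of $P_\sigma$ and $P_{\sigma'}$. The vectors $\sigma$ and $\sigma'$ have the same joint law with the answers. This proves the first part.

For the second part, use the list built for $101n$ samples. If $n$ samples sufficed, the coordinatewise median of $101$ independent runs would have error above $\tau$ with probability at most $e^{-101/18}<2^{-8}$. This contradicts the first part. □

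Lemma 5 supplies hypothesis (3). Let $R$ be the empirical distribution of the $2m$ points $a_i,b_i$, and define
$$\|u\|=\frac km\max_{f\in\mathcal F(R)}\Big|\sum_{i=1}^mu_i\big(f(a_i)-f(b_i)\big)\Big| . \tag{4}$$
Since $P_\sigma\le2R$ pointwise, $f\in\mathcal F(R)$ implies $f/2\in\mathcal F(P_\sigma)$ for every $\sigma$. Moreover,
$$(P_\sigma-P_{\sigma'})f=\frac\delta m\sum_iu_i\big(f(a_i)-f(b_i)\big).$$
The pair $P_\sigma,P_{\sigma'}$ therefore has $\Delta\ge\delta\|u\|/2$. Consequently, *for intersection-closed $\mathcal K$, hypothesis (3) holds for $\Phi_k(\mathcal K)$ with the seminorm (4) and $\gamma=2^{-8}$.*

### Proof of Theorem 1

*Proof.* The first part follows from Lemma 4, since the error never exceeds $1$. For the second, choose $P$ with
$$w:=\mathbb E\max_{f\in\mathcal F(P)}|P_nf-Pf|\ge\omega(n)/2 .$$
We apply the first part of Lemma 6 with $m=n$. It suffices to find $n$ pairs for which the seminorm (4) has $\mu\ge\frac13\min\{1,kw\}$.

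Draw all the points $a_i,b_i$ independently from $P$, and define
$$Z=\mathbb E_\sigma\max_{f\in\mathcal F(P)}\Big|\frac1n\sum_i\sigma_i\big(f(a_i)-f(b_i)\big)\Big|,\qquad V=\max_{f\in\mathcal F(P)}R(f-Pf)^2 .$$
Symmetrization gives $\mathbb EZ\ge w$. For $f\in\mathcal F(P)$ we have
$$R(f-Pf)^2=\operatorname{Var}_Pf+(R-P)f^2-2(Pf)\,(R-P)f .$$
By $(\ast)$, $f^2/2\in\mathcal F(P)$. Also, $R$ is the average of two copies of $P_n$. Hence $\mathbb EV\le v:=1/k+4w$.

It follows that some outcome satisfies $Z\ge\frac w2(1+V/v)$, and we fix that outcome. Then $Z\ge w/2$, and $Z\ge w\sqrt{V/v}$ by the AM–GM inequality. Dividing any $f\in\mathcal F(P)$ by $\max\{1,\sqrt{kV}\}$ puts it in $\mathcal F(R)$. Therefore
$$\mu\ge\frac{kZ}{\max\{1,\sqrt{kV}\}}\ge\min\Big\{\frac{kw}2,\ \frac{kw}{\sqrt{1+4kw}}\Big\}\ge\frac13\min\{1,kw\},$$
as required. □

## 5 The Trade-off Between Arity and Number of Queries

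We now compute the sample complexity for classes with polynomially many traces.

**Theorem 2.** *Fix an integer $d\ge1$ and a constant $C\ge3$. There is $\tau_0>0$ such that the following holds for all $k\ge1$, $M\ge4$ and $\tau\le\tau_0$. Consider classes $\mathcal K$ with at most $Cs^d$ traces on every set of $s\ge1$ points, and lists of at most $M$ queries from $\Phi_k(\mathcal K)$. In the worst case over domains, classes and lists, the number of samples needed at tolerance $\tau$ is*
$$\Theta_{C,d}\Big(\frac k{\tau^2}\min\big\{\log M,\ k^{d/(d+1)}\big\}\Big),$$
*and Algorithm 1 attains this bound. For queries with interval slices on ordered domains, the same formula holds with $d=1$.*

Below the threshold $\log M\approx k^{d/(d+1)}$, no algorithm improves on pseudo-samples in the worst case. Above it, further queries are free for Algorithm 1, while by Proposition 2 the cost of pseudo-sample averages keeps growing.

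*Proof.* We begin with the upper bound. Proposition 1 gives the term $\log M$. Suppose that $\log N(\varepsilon,\operatorname{conv}\mathcal K)=O(\varepsilon^{-p})$ with $0<p<2$. The centered class $\{f-Pf:f\in\mathcal F(P)\}$ satisfies the same estimate, because the subtracted constant can be covered separately. Lemma 2 with $r=k^{-1/2}$ gives
$$k\,\omega(n)=O\bigg(\sqrt{\frac{k^{1+p/2}}n}+\frac{k^{1+p/2}}n\bigg).$$
By Lemma 4 and Markov's inequality, $O(k^{1+p/2}/\tau^2)$ samples suffice. Lemma 1 provides $p=2d/(d+1)$.

The indicator of an interval is a difference of indicators of two initial segments, and initial segments have at most $2s$ traces on $s$ points. So $p=1$ for intervals.

We turn to the lower bound. Let $q\ge2$ be a power of two and let $X=\mathbb F_q^d$. Let $\mathcal K$ consist of the affine subspaces and $\emptyset$. This class is intersection-closed. The trace of a proper subspace on a set of $s$ points is determined by at most $d$ of those points, so there are at most $s^d+2\le3s^d$ traces. For $d=1$ the class consists of $\emptyset$, $X$ and the singletons, all of which are intervals in any ordering.

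Split $X$ into $m=q^d/2$ disjoint pairs, so that $R$ is uniform. Let $H$ be a uniform affine hyperplane. It contains a given point with probability $1/q$, and two given distinct points with probability
$$\kappa=\frac1q\cdot\frac{q^{d-1}-1}{q^d-1}\le\frac1{q^2}.$$
For a sign vector $\sigma$, define
$$S_H=\sum_i\sigma_i\big(\mathbf 1_H(a_i)-\mathbf 1_H(b_i)\big),\qquad f=\mathbb E_H\big[\mathbf 1\{S_H>0\}\,\mathbf 1_H\big]\in\operatorname{conv}\mathcal K .$$

We first bound the variance of $f$. Let $g=f-Rf$ and $g(H)=\sum_{x\in H}g(x)$. Since $g$ sums to zero,
$$\mathbb E_H\,g(H)^2=\Big(\frac1q-\kappa\Big)\sum_xg(x)^2\le q^{d-1}\operatorname{Var}_Rf .$$
Hence
$$\operatorname{Var}_Rf=R(gf)\le q^{-d}\,\mathbb E_H|g(H)|\le q^{-(d+1)/2}\sqrt{\operatorname{Var}_Rf}.$$
This gives $\operatorname{Var}_Rf\le q^{-(d+1)}$, so $tf\in\mathcal F(R)$ for $t=\min\{1,\sqrt{q^{d+1}/k}\}$. Substituting $tf$ into (4) shows that $\|\sigma\|\ge\frac{kt}m\,\mathbb E_H\max\{S_H,0\}$.

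Let $m_H$ be the number of pairs with exactly one point in $H$. Then $m_H\le|H|=2m/q$ and $\mathbb E_Hm_H=2m(1/q-\kappa)\ge m/q$. Together these give $\mathbb E_H\sqrt{m_H}\ge\sqrt{m/(2q)}$. For uniform $\sigma$, the variable $S_H$ is a sum of $m_H$ independent signs, so $\mathbb E_\sigma\max\{S_H,0\}\ge\sqrt{m_H/8}$ by Lemma 3. We conclude that $\mu\ge kt/(4\sqrt{mq})$, that is,
$$m\mu^2\ge\frac1{16}\min\Big\{\frac{k^2}q,\ kq^d\Big\}. \tag{5}$$

It remains to choose $q$. Put $B=\min\{\log_2M,k^{d/(d+1)}\}$, and suppose first that $\log_2M\ge2^d$. Take the largest power of two $q$ with $q^d\le\max\{B,2^d\}$. Then
$$4^m=2^{q^d}\le M,\qquad 2^{-d}B\le q^d\le 2^dB,\qquad q\le2k^{1/(d+1)} .$$
By (5), $m\mu^2=\Omega_d(kB)$, while $m=O_d(B)$. For small enough $\tau_0$, the second part of Lemma 6 shows that $\Omega_d(kB/\tau^2)$ samples are needed.

If instead $\log_2M<2^d$, then $B<2^d$. The case $d=1$, which applies because $M\ge4$, already gives $\Omega(k/\tau^2)=\Omega_d(kB/\tau^2)$. □

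## 6 Symmetric Queries

The queries of Lemma 5 depend on the order of their arguments, as Definition 1 allows. On symmetric queries, Algorithm 1 is exactly the average over $k$-subsets considered in [17]. A different construction shows that the exponent $3/2$ is tight there too. An *arc* of an ordered domain is an interval or the complement of an interval.

**Theorem 3.** *There are absolute constants $k_0$ and $\tau_0>0$ such that for $k\ge k_0$, $M\ge128$ and $\tau\le\tau_0$, the worst-case number of samples needed for at most $M$ symmetric $k$-wise queries whose slices are arcs is*
$$\Theta\Big(\frac k{\tau^2}\min\big\{\log M,\sqrt k\big\}\Big).$$

*Proof.* The indicator of an arc is a constant plus a difference of indicators of initial segments. The upper bound thus follows as in Theorem 2, with $p=1$.

For the lower bound, let $q\ge7$ be the largest prime not exceeding $\min\{\log_2M,\sqrt k\}$. By Bertrand's postulate, $q$ is at least half of this minimum. Take $X=\mathbb Z_q$ and $m=(q-1)/2$ disjoint pairs, so that $4^m\le M$. We verify (3) with $\gamma=1/40$ and $\|u\|=\frac{\sqrt k}m\sum_i|u_i|$. Since $\mu=\sqrt k$, the second part of Lemma 6 then gives the theorem.

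Write $P=P_\sigma$ and $Q=P_{\sigma'}$, and let $\eta$ be their total variation distance. Then $\delta\|u\|=\eta\sqrt k$. Let $h$ be the indicator of $\{x:Q(x)>P(x)\}$, so that $(Q-P)h=\eta$. Write $[z]\in\{0,\dots,q-1\}$ for the residue of $z$. For an integer $t$, define the symmetric query
$$\phi_t(y)=\mathbf 1\Big\{\Big[\sum_jy_j\Big]\le\sum_jh(y_j)-t\Big\}.$$
Fix all arguments but one, and let $x_z$ be the value of the free argument that makes the residue equal to $z$. The points $x_0,\dots,x_{q-1}$ are in cyclic order. Since $h$ takes values in $\{0,1\}$, the quantity $z-h(x_z)$ is nondecreasing in $z$. Every slice of $\phi_t$ is therefore an arc.

Let $L=\lceil3\sqrt k+k\eta\rceil$, and choose $t$ uniformly among the $2L+1$ integers within $L$ of $\lfloor kPh\rfloor$. Let $R_s=(1-s)P+sQ$ and $G(s)=\mathbb E_tR_s^k\phi_t$. Then $G'(s)=k(Q-P)g$, where
$$g(x)=\mathbb P\big[\,[U+x]\le V+h(x)-t\,\big],\qquad U=\sum_{j=2}^ky_j,\qquad V=\sum_{j=2}^kh(y_j),$$
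and the $y_j$ are independent draws from $R_s$.

We claim that $U\in\mathbb Z_q$ is nearly uniform and nearly independent of $V$. For nonzero $r\in\mathbb Z_q$ and $b\in\{0,1\}$, let
$$c_b(r)=\sum_{x:\,h(x)=b}R_s(x)\,e^{2\pi irx/q}.$$
Since $q$ is prime, at most $q/4+2$ of the angles $2\pi rx/q$ lie within $\pi/8$ of $\arg c_0(r)$ or $\arg c_1(r)$. Each point has mass at most $\frac5{4(q-1)}$, so these points have total mass at most $4/5$. Hence
$$|c_0(r)|+|c_1(r)|\le\tfrac45+\tfrac15\cos\tfrac\pi8<0.99 .$$
Let $W$ be uniform on $\{0,\dots,q-1\}$ and independent of $V$ and $t$. By Fourier inversion, the $\ell_1$ distance between the laws of $(U,V)$ and $(W,V)$ is at most
$$\sum_{r\ne0}\big(|c_0(r)|+|c_1(r)|\big)^{k-1}\le\zeta:=\sqrt k\cdot0.99^{k-1}.$$

It follows that $g(x)$ is within $\zeta$ of $\mathbb P[W\le V-t]+h(x)\,\mathbb P[t=V+1-W]$. Now $\mathbb EV$ is within $1+k\eta$ of $\lfloor kPh\rfloor$, and $|1-W|\le\sqrt k$. By Chebyshev's inequality, $|V-\mathbb EV|\le\sqrt k$ with probability at least $3/4$. In that case $V+1-W$ lies in the range of $t$. So
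$$\mathbb P[t=V+1-W]\ge\frac3{4(2L+1)}\ge\frac1{4L}.$$
Since $L\le4\sqrt k+k\eta\le5k$, for large enough $k_0$ we obtain
$$G'(s)\ge k\eta\Big(\frac1{4L}-2\zeta\Big)\ge\frac{k\eta}{8L}\ge\frac1{40}\min\{1,\eta\sqrt k\}.$$
Integrating over $s$ and choosing the best $t$ proves (3). □

The savings of Algorithm 1 do not require enumerating all tuples. By Hoeffding's inequality, $M$ of its answers can be reproduced to within $\tau$, with high constant probability, by averaging each query over $O(\log M/\tau^2)$ tuples drawn anew from the sample. These are the incomplete U-statistics of Blom [3].

Our lower bounds are information-theoretic, and we do not claim that the queries of Lemma 5 have small circuits. We also leave open whether symmetric queries attain the exponent $2-\frac1{d+1}$ when $d\ge2$.
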